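# Infinite inefficiency factors under partial noncentering of state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial noncentering recenters and rescales latent states through working parameters. Tan (2023) chooses these to optimize the EM algorithm and then holds them fixed in a Markov chain Monte Carlo (MCMC) sampler. We ask whether such a sampler is as stable as the centered and noncentered samplers between which it lies, and find that it is not. For an unknown scale parameter with a half-normal prior, both of those samplers are geometrically ergodic, but every scheme that rescales the states about a point other than their prior mean converges at rate $t^{-1/2}$. We obtain the exact constant, show that the inefficiency factor of a run of length $N$ grows like $N^{1/2}$, and prove a $3/2$-stable limit for the Monte Carlo error, which has order $N^{-1/3}$. This happens even when the EM rate is zero. The block-specific reparametrization sampler for stochastic volatility, with all parameters unknown, also has infinite inefficiency factors and fails the central limit theorem. For the scale sampler, a threshold restores uniform ergodicity without changing the optimal EM rate.

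## 1. Introduction

The speed of a Gibbs sampler for a hierarchical model depends on how the latent variables are parametrized. The centered parametrization (CP) suits informative data, and the noncentered parametrization (NCP) suits weak data (Papaspiliopoulos, Roberts and Sköld, 2007). The ancillarity-sufficiency interweaving strategy (ASIS) of Yu and Meng (2011) uses both in each iteration, and its convergence rate is guaranteed to be no worse than the worse of the two.

Partial noncentering instead picks an intermediate scheme. Tan (2023) developed this approach for state space models, choosing the scheme that minimizes the fraction of missing information. The choice is carried from EM to MCMC because the two algorithms have the same rate for Gaussian targets (Sahu and Roberts, 1999). In experiments, the resulting block-specific reparametrization (BSR) sampler improves on the worse of the CP and NCP, and often on ASIS. Wang et al. (2026) extend the construction to time-varying parameter models and suggest an MCMC version as future work. This article asks whether partial noncentering has a guarantee like that of ASIS.

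### 1.1 Data augmentation scheme

Let the latent states be $x\sim \mathrm N(\mu\mathbf 1,\sigma^2\Lambda^{-1})$ in $\mathbb R^n$. For a stationary AR(1) process with persistence $\phi$, we have $(\Lambda^{-1})_{ij}=\phi^{|i-j|}/(1-\phi^2)$. Tan's missing data are
$$
\alpha=(x-\mu w)/\sigma^a, \tag{1}
$$
with working parameters $a$ and $w\in\mathbb R^n$. We write $\bar w=\mathbf 1-w$ and take $0\le a\le1$. This range contains the CP ($a=0$, $w=\mathbf 0$), the NCP ($a=1$, $w=\mathbf 1$) and Tan's optimum.

With $\alpha$ fixed, a change in $\sigma$ dilates $x$ about $\mu w$. When $\sigma$ is small, the prior confines $x$ to within $O(\sigma)$ of $\mu\mathbf 1$. If these two points differ and $a>0$, the relative change in $\sigma$ can only be $O(\sigma)$. Hence $1/\sigma$ takes steps of order one through a distribution with polynomial tails. The EM rate is computed at the mode and does not detect this.

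### 1.2 Related work

Papaspiliopoulos and Roberts (2008) classify the stability of the CP and NCP for a location parameter. With Cauchy observation errors, they note that partially noncentered samplers are not geometrically ergodic, a defect shared there with the CP. In our setting the model can be entirely Gaussian, and neither endpoint has the defect. Román and Hobert (2012) prove geometric ergodicity of centered samplers for Gaussian mixed models, using a ratio of gamma functions similar to that in Section S2.

Jarner and Roberts (2007) obtain polynomial rates for heavy-tailed targets and for a Gibbs sampler with vanishing steps. The preprint arXiv:2612.42881 recovers the latter exponent by a change of variable and comparison with a diffusion, in the framework of weak Poincaré inequalities (Andrieu et al., 2022). We use a comparison of the same type but keep its constant sharp. Exact return-time tails for chains with vanishing drift (Denisov, Korshunov and Wachtel, 2013) require an expansion of the drift, which our assumptions do not supply. Regeneration is a standard route from such tails to stable limits (Jara, Komorowski and Olla, 2009). Necessary conditions for the central limit theorem are given by Brešar, Mijatović and Roberts (2025) under drift conditions, and by Brown, Rosenthal and Zhou (2026) for reversible chains. As BSR is not reversible, we prove a condition suited to its sweep.

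All proofs are given in the Supplement.

## 2. Gibbs sampler with unknown scale parameter

Suppose that only $\sigma$ is unknown, and let $\Lambda$ be any positive definite matrix. The data $y$ are fixed. The working parameters may depend on $y$ but do not change during sampling. We make two assumptions.

**(A1)** The function $x\mapsto p(y|x)$ is continuous, positive and at most $Ce^{-c|x|}$ for some $C,c>0$.

**(A2)** The prior density $p(\sigma)$ is proper, continuous and positive on $(0,\infty)$. For some $b>0$, the ratio $p(\sigma)/\sigma^{2b-1}$ has a finite positive limit at zero.

Assumption (A1) holds for the AR(1) plus noise model. It also holds for the stochastic volatility (SV) and stochastic conditional duration models with nonzero observations, and for their normal mixture approximations. Assumption (A2) holds for a gamma prior on $\sigma^2$ with shape $b$. The half-normal prior on $\sigma$ used by Kastner and Frühwirth-Schnatter (2014) and Tan (2023) has $b=1/2$, as do the half-Cauchy and exponential priors.

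> **Algorithm 1.** Given $\sigma^{(0)}$, for $t=1,2,\dots$
> 1. Draw $\alpha$ from $p(\alpha|\sigma^{(t-1)},y)$.
> 2. Draw $\sigma^{(t)}$ from $p(\sigma|\alpha,y)$.

Let $P$ be the kernel of $(\sigma^{(t)})$ and $\pi$ the posterior of $\sigma$. For $g\in L^2(\pi)$, let $\gamma_t(g)$ be the stationary autocovariance at lag $t$, and let $\bar g_N=N^{-1}\sum_{t=1}^Ng(\sigma^{(t)})$. The inefficiency factor of a stationary run is
$$
\mathrm{IF}_N(g)=N\operatorname{var}(\bar g_N)/\gamma_0(g).
$$
Define
$$
\kappa=a|\mu|(\bar w^T\Lambda\bar w)^{1/2},\qquad
c_0=\lim_{s\to0}\frac{\pi(\sigma\le s)}{s^{2b}},\qquad
A=\frac{c_0(\kappa/2)^{2b}}{\Gamma(1+b)}. \tag{2}
$$

### 2.1 Geometric ergodicity

**Theorem 1.** *Algorithm 1 is geometrically ergodic if and only if $\kappa=0$. If $\kappa>0$, then $t^b\sup_{|g|\le1}\gamma_t(g)$ is bounded away from zero and infinity as $t\to\infty$.*

Thus the CP and NCP are geometrically ergodic, and so is ASIS by the bound of Yu and Meng. If $\mu\ne0$, no interior point $(a,w)=(\lambda,\lambda\mathbf 1)$ of the segment joining them is.

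For the AR(1) plus noise model with noise variance $\sigma_\epsilon^2$, $n\ge2$ and $\mu\ne0$, Theorem 3 of Tan (2023) gives
$$
a^{\rm opt}=1-\frac{\operatorname{tr}V_0}{n\sigma_\epsilon^2}\in(0,1),\qquad
\mu\bar w^{\rm opt}=\Big(\frac{2V_0\Lambda}{a^{\rm opt}\sigma_*^2}-I\Big)\frac{V_0(y-\mu\mathbf 1)}{\sigma_\epsilon^2}. \tag{3}
$$
Here $\sigma_*>0$ is the maximum likelihood estimate and $V_0=(\sigma_\epsilon^{-2}I+\sigma_*^{-2}\Lambda)^{-1}$. If $\phi=0$, the bracket equals $I$. Otherwise $\bar w^{\rm opt}$ can vanish only when $y-\mu\mathbf 1$ lies in an eigenspace of $\Lambda$. Hence the optimal scheme has $\kappa>0$ for almost every such dataset.

### 2.2 Rate of convergence and inefficiency factor

For $g\in L^2(\pi)$ with a finite limit $g(0)$ at zero, write $\Delta=g(0)-\pi(g)$. Total variation distance is taken to be the supremum over sets.

**Theorem 2.** *Suppose $\kappa>0$ and $b<1$. For every such $g$, and almost every starting value $\sigma$,*
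$$
t^b\gamma_t(g)\to A\Delta^2,\qquad t^b\,\|P^t(\sigma,\cdot)-\pi\|_{\rm TV}\to A .
$$

**Corollary 1.** *Suppose $\kappa>0$ and $\Delta\neq0$. Then $\mathrm{IF}_N(g)$ is bounded if $b>1$ and tends to infinity if $b\le1$. If $b<1$,*
$$
\mathrm{IF}_N(g)\sim\frac{2A\Delta^2}{(1-b)(2-b)\gamma_0(g)}\,N^{1-b}.
$$

The condition $\Delta\ne0$ always holds for $g=\sigma$ and $g=\sigma^2$. The next result shows that a good starting value does not remove the difficulty.

**Theorem 3.** *Suppose $\kappa>0$, $b<1$, $g\in L^2(\pi)$ and $g(\sigma)=g(0)+O(\sigma)$ at zero. From every starting value,*
$$
N^{b/(1+b)}\{\bar g_N-\pi(g)\}\ \xrightarrow{d}\ \Delta S,
$$
*where $S$ is the mean-zero stable variable of index $1+b$ with $\mathrm Ee^{-sS}=\exp\{A\Gamma(1-b)s^{1+b}\}$ for $s\ge0$.*

When $b=1/2$, the error has order $N^{-1/3}$ and $\mathrm Ee^{-sS}=\exp(c_0\kappa s^{3/2})$. In this case $c_0$ is the posterior density at zero, which equals the prior density at zero times the Bayes factor in favor of $\sigma=0$.

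### 2.3 Illustration

Take the AR(1) plus noise model with $\phi=0$, $n=10$, $\sigma_\epsilon=1$, $\mu\ne0$ and $|y-\mu\mathbf 1|^2=20$. Then $\sigma_*=1$, and (3) gives $a=1/2$ and $\kappa=\sqrt5/2$. The optimal EM rate is proportional to $\operatorname{tr}(V_0^2)-(\operatorname{tr}V_0)^2/n$ (Tan, 2023, proof of Theorem 5), so it is exactly zero.

Under the standard half-normal prior, one-dimensional quadrature gives $c_0\approx0.31$, with posterior mean about $0.86$ and variance about $0.19$ for $\sigma$. The autocorrelations of $\sigma$ are therefore asymptotically about $0.8\,t^{-1/2}$, and the inefficiency factor is about $2\sqrt N$. The EM rate would have suggested independent draws.

## 3. Block-specific reparametrization with all parameters unknown

We now consider the BSR sampler for the SV and stochastic conditional duration models. The transformed observations are independent $\mathrm N(x_i+m_{r_i},s_{r_i}^2)$, where the $r_i$ are indicators of a fixed finite normal mixture. The priors are independent: $\mu$ is normal, $\sigma$ satisfies (A2), and $(1+\phi)/2\sim\mathrm{Beta}(b_\phi,B_\phi)$. After burn-in, the working parameters $w_1,a_2,w_2$ are frozen, and each sweep has five steps.

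> **Algorithm 2 (BSR).**
> 1. Draw $x$ from its full conditional.
> 2. Draw $\mu$, holding $x-\mu w_1$ and the other unknowns fixed.
> 3. Update $\sigma$, holding $(x-\mu w_2)/\sigma^{a_2}$ and the other unknowns fixed.
> 4. Update $\phi$ given the rest.
> 5. Draw $r$ given the rest.

In Tan (2023), steps 3 and 4 are Metropolis–Hastings updates whose proposals depend only on the variables held fixed. We allow any such proposals with positive densities, including exact draws.

**Theorem 4.** *Suppose $b<1$, $b_\phi,B_\phi>1$, $0<a_2\le1$ and $\bar w_1,\bar w_2\ne\mathbf 0$. Let $g(\mu,\sigma,\phi)$ be continuous on $\mathbb R\times[0,\infty)\times[-1,1]$ with finite posterior variance, and suppose that*
$$
\Delta(\mu)=\int g(\mu,0,\phi)\,p(\phi)\,d\phi-\mathrm E(g|y)
$$
*is not identically zero. Then, for Algorithm 2:*

1. *$\mathrm{IF}_N(g)\ge cN^{1-b}$ for some $c>0$ and all large $N$;*
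2. *$\sqrt N\{\bar g_N-\mathrm E(g|y)\}$ is not tight, in stationarity or from almost any starting value.*

*In particular, Algorithm 2 is not geometrically ergodic.*

The theorem applies to $g=\mu$, $\sigma$ and $\sigma^2$ under the half-normal prior. It applies to $g=\phi$ unless the prior and posterior means of $\phi$ agree.

All priors in Tan's MCMC experiments satisfy the hypotheses with $b=1/2$. The recommended working parameters always have $a_2\in(0,1)$ and $\bar w_1\ne\mathbf 0$, while $\bar w_2=\mathbf 0$ requires an exact coincidence like that described after (3). Barring this coincidence, the limiting inefficiency factors of BSR for $\mu$ and $\sigma^2$ are infinite.

## 4. A thresholded data augmentation scheme

We return to the setting of Section 2. By Theorem 1, taking $w=\mathbf 1$ restores geometric ergodicity, but this gives up the optimal EM rate. A small change to (1) keeps both. Fix $\sigma_0>0$, put $\bar\sigma=\max(\sigma,\sigma_0)$, and let
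$$
\alpha=\{(\bar\sigma/\sigma)(x-\mu\mathbf 1)+\mu\bar w\}/\bar\sigma^{a}. \tag{4}
$$
This is (1) above the threshold and an affine image of the NCP below it.

**Theorem 5.** *For all $a\in[0,1]$, $w$ and $\sigma_0>0$, Algorithm 1 with scheme (4) is uniformly ergodic. If $\sigma_0<\sigma_*$, schemes (1) and (4) have the same EM rate. The stationary laws of $(\sigma^{(0)},\dots,\sigma^{(N)})$ under the two schemes differ in total variation by at most $(2N+1)\pi(\sigma<\sigma_0)$.*

The last bound explains how the defect can escape notice. When the data strongly exclude small $\sigma$, a run of moderate length is almost indistinguishable from a run of a uniformly ergodic chain.

## 5. Conclusion

Partial noncentering can be qualitatively worse than both centering and noncentering. For the scale sampler, the single number $\kappa$ decides whether this happens, and $A$ measures the loss.

These results are compatible with the gains that Tan (2023) reports on real data, where the posterior of $\sigma$ lies many standard deviations from zero. The loss matters most when a variance could plausibly vanish. That is the usual situation in time-varying parameter models with shrinkage priors, and a prior with a pole at zero ($b<1/2$) makes the rates slower still.

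For the full BSR sampler we have proved lower bounds only. Its exact rate, and the ergodicity of a thresholded version with all parameters unknown, remain open.

# Supplement

Constants $C,c>0$ may change from line to line. Norms and inner products are those of $L^2$ of the posterior. Expectations are under the posterior unless stated otherwise.

## S1. Preliminaries

Put $u=\Lambda^{1/2}(x-\mu\mathbf 1)$, $z=u/\sigma$ and $d=\mu\Lambda^{1/2}\bar w$. Multiplying $\alpha$ by $\Lambda^{1/2}$ does not change $P$, so we take
$$
\alpha=(u+d)/\sigma^a,\qquad \kappa=a|d|.
$$
Let $L(u)=p(y|x)/p(y)$, and let $\varphi_n$ be the standard normal density on $\mathbb R^n$. The function $\ell(\sigma)=\int\varphi_n(z)L(\sigma z)\,dz$ is continuous and positive on $[0,\infty)$, and $\pi=p\ell$. The joint density of $(\sigma,\alpha)$ is
$$
j(\sigma,\alpha)=p(\sigma)\sigma^{n(a-1)}\varphi_n\{(\sigma^a\alpha-d)/\sigma\}L(\sigma^a\alpha-d),
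$$
with marginal $m(\alpha)=\int j\,d\sigma$. Since $P$ has a positive density, it is Harris ergodic.

Let $Tf(\alpha)=\mathrm E\{f(\sigma)|\alpha\}$. Then $P=T^*T$, so $\gamma_t(g)$ is nonnegative and nonincreasing in $t$. The Dirichlet form is
$$
\mathcal E(f)=\|f\|^2-\|Tf\|^2=\min_h\mathrm E\{f(\sigma)-h(\alpha)\}^2=\tfrac12\mathrm E\{f(\sigma^{(1)})-f(\sigma^{(0)})\}^2. \tag{S1}
$$
For a nonnegative reversible kernel, geometric ergodicity is equivalent to the inequality $\operatorname{var}f\le C\mathcal E(f)$ for all $f\in L^2$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

**Lemma S1.** *The laws of $u$ and $z$ given $\sigma$ are tight, uniformly in $\sigma>0$. For a compact interval $I\subset(0,\infty)$, the transition density is bounded away from zero on $I\times I$. If $\kappa>0$, the same holds on $[s,\infty)\times I$ for each $s>0$.*

*Proof.* For $\sigma\le1$, the density of $z$ is at most $C\varphi_n$, and $|u|\le|z|$. For $\sigma\ge1$, the density of $u$ is at most $L(u)/\int e^{-|v|^2/2}L(v)\,dv$, and $|z|\le|u|$. This proves tightness.

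The density $j$ is bounded away from zero on compact sets. The second claim follows by integrating over a bounded set of $\alpha$, of positive measure, on which $m$ is bounded.

Let $\kappa>0$. For bounded $\alpha$ and small $\sigma$ we have $|\sigma^a\alpha-d|\ge|d|/2$. Hence $j\le Cp(\sigma)$ for all $\sigma$, and $m$ is locally bounded. As $\alpha$ is tight uniformly over $\sigma\ge s$, the last claim follows. ∎

## S2. Proof of Theorem 1 when $\kappa=0$

If $a=0$, then $d$ merely translates $\alpha$. We may therefore assume $d=0$. Then $\alpha=\sigma^{1-a}z$, and $|\alpha|\le\max(|u|,|z|)$ is tight uniformly in $\sigma$. If $a=1$, then $m$ is bounded, so the transition density is bounded away from zero on $(0,\infty)\times[1,2]$. This is Doeblin's condition. Now let $a<1$.

*Large $\sigma$.* We have $j\le Cp(\sigma)$ for $\sigma\ge1$, and $m$ is bounded away from zero on compact sets. By tightness, $\eta_R=\sup_\sigma P(\sigma,[R,\infty))\to0$ as $R\to\infty$. For $f$ supported in $[R,\infty)$, Cauchy–Schwarz gives $\|Tf\|^2\le\eta_R\|f\|^2$.

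*Small $\sigma$.* Let $\beta=2b/(1-a)$ and $s=\min(\beta,n)/2$. Given $\alpha$ and the event $\sigma\le1$, the variable $|z|$ has density proportional to
$$
\rho^{\,n-\beta-1}e^{-\rho^2/2}h_\alpha(\rho),\qquad \rho\ge|\alpha|.
$$
By (A1) and (A2), $h_\alpha$ is bounded above and below uniformly for $|\alpha|\le1$, and it tends pointwise to a positive constant as $\alpha\to0$. On the event $\sigma>1$ we have $|z|\le|\alpha|$. Hence
$$
\limsup_{\alpha\to0}\mathrm E(|z|^s\mid\alpha)\le c_1 .
$$
Here $c_1=\mathrm E\chi_{n-\beta}^s$ if $\beta<n$. If $\beta\ge n$ then $c_1=0$, because the normalizing integral diverges at zero.

Also $\mathrm E(|z|^{-s}\mid\sigma)\to c_2=\mathrm E\chi_n^{-s}$ as $\sigma\to0$. If $\beta<n$, strict log-convexity of $\Gamma$ gives
$$
c_1c_2=\frac{\Gamma(n/2-\beta/4)^2}{\Gamma(n/2)\,\Gamma(n/2-\beta/2)}<1 .
$$

Let $f$ be supported in $(0,\varepsilon]$. Use $(Tf)^2\le\mathrm E(|z|^s\mid\alpha)\,\mathrm E(f^2|z|^{-s}\mid\alpha)$ when $|\alpha|\le\delta$, and Jensen's inequality otherwise. This gives
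$$
\frac{\|Tf\|^2}{\|f\|^2}\le\sup_{0<|\alpha|\le\delta}\mathrm E(|z|^s\mid\alpha)\,\sup_{\sigma\le\varepsilon}\mathrm E(|z|^{-s}\mid\sigma)+\sup_{\sigma\le\varepsilon}\Pr(|\alpha|>\delta\mid\sigma).
$$
The right side is less than one if $\delta$, and then $\varepsilon$, are small.

*Conclusion.* There are thus $I=[\varepsilon,R]$ and $\lambda<1$ such that $\|Tf\|\le\lambda\|f\|$ whenever $f$ vanishes on $I$. For general $f$, subtract a constant so that $\pi(f1_I)=0$. Lemma S1 gives $\|f1_I\|^2\le C\mathcal E(f)$. Hence
$$
\|f\|\le\|Tf\|+\mathcal E(f)^{1/2}\le\lambda\|f\|+C\mathcal E(f)^{1/2},
$$
and so $\operatorname{var}f\le C\mathcal E(f)$. ∎

## S3. The Dirichlet form when $\kappa>0$

In Sections S3 and S4, functions are regarded as functions of $\tau=1/\sigma$. We write $\pi(\tau)$ and $k(\tau,\tau')$ for the stationary and transition densities in this variable. Put
$$
D=\kappa^{-2},\qquad \omega(\tau)=2bc_0\tau^{-1-2b},
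$$
so that $\pi(\tau)\sim\omega(\tau)$ as $\tau\to\infty$.

Let $G\in C_c^\infty(0,\infty)$ be extended by zero to $\mathbb R$. For each $q>0$,
$$
|G(X(1+v))-G(X)|^2\le Cv^2(1+|v|)^q\min(1,X^q),\qquad X>0,\ v\in\mathbb R. \tag{S2}
$$
Indeed, the left side is at most $Cv^2$, since $G$ and $XG'(X)$ are bounded. It also vanishes unless $X(1+|v|)\ge\inf\operatorname{supp}G$.

**Lemma S2.** *For $F\in C_c^\infty(0,\infty)$ and $f_R(\tau)=F(\tau/R)$,*
$$
\limsup_{R\to\infty}R^{2+2b}\mathcal E(f_R)\le D\int F'^2\omega .
$$

*Proof.* Write $F(\tau)=G(\tau^a)$, $X=(R\sigma)^{-a}$ and $v=d^Tu/|d|^2$. Then $X(1+v)=R^{-a}d^T\alpha/|d|^2$ is a function of $\alpha$. By (S1),
$$
\mathcal E(f_R)\le\iint|G(X(1+v))-G(X)|^2L(\sigma z)\varphi_n(z)p(\sigma)\,dz\,d\sigma .
$$
Apply (S2) with $aq>2+2b$. By (A1), any power of $1+|v|$ times $L$ is bounded. The range $\sigma>1$ therefore contributes $O(R^{-aq})$.

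On $\sigma\le1$, substitute $\sigma=s/R$. After multiplication by $R^{2+2b}$, the integrand is dominated by $C|z|^2\varphi_n(z)s^{1+2b}\min(1,s^{-aq})$. It converges pointwise to
$$
F'(1/s)^2\,\frac{(d^Tz)^2}{a^2|d|^4}\,\varphi_n(z)\,2bc_0s^{2b-1},
$$
whose integral is $D\int F'^2\omega$. ∎

**Lemma S3.** *Let $k_0$ be the $\mathrm N(0,2D)$ density. For every $H$,*
$$
\liminf_{\tau\to\infty}\ \inf_{|h|\le H}k(\tau,\tau+h)/k_0(h)\ge1 .
$$

*Proof.* Fix $z$ and let $\alpha=\tau^a(d+z/\tau)$. Given $\alpha$, the density of the next state at $s$ is proportional to
$$
\frac{\pi(s)s^{n(1-a)}}{\pi(\tau)\tau^{n(1-a)}}\,\varphi_n(z_s)\,\frac{L(z_s/s)}{\ell(1/s)},\qquad
z_s=s\{(\tau/s)^a-1\}d+(s/\tau)^{1-a}z. \tag{S3}
$$
At $s=\tau+h$, this converges to $\varphi_n(z-ahd)$, locally uniformly in $h$. On $[\tau/2,2\tau]$ we have $|z_s|\ge c|s-\tau|-2|z|$, so dominated convergence applies to its integral over that interval.

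Outside the interval, $|z_s|\ge cs^{1-a}\tau^a$ for large $\tau$. For $s\ge1$ this gives $s^{n(1-a)}\varphi_n(z_s)\le Ce^{-c\tau^a}$, and for $s<1$ it gives $L(z_s/s)\le Ce^{-c\tau^a}$. Since $\pi(s)/\ell(1/s)$ is the prior density of $\tau$, the outer part of the integral tends to zero.

Thus the conditional density of the increment converges locally uniformly to that of $\mathrm N(\xi/\kappa,D)$, where $\xi=d^Tz/|d|$. The density of $z$ given $\tau$ converges to $\varphi_n$. Fatou's lemma, applied along any sequence with $\tau\to\infty$ and $h$ convergent, completes the proof. ∎

Let $B=\{1\le\tau\le2\}$ and $\nu=\pi(\cdot|B)$.

**Lemma S4.** *For each $\eta>0$ and all sufficiently large $\tau_0$, there is a constant $C$ with the following property. Every $f\in L^2(\pi)$ can be written as $f=\nu(f)+\Phi+e$, where $\Phi$ is locally absolutely continuous, vanishes on $(0,\tau_0]$, and*
$$
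D\int\Phi'^2\omega\le(1+\eta)\mathcal E(f),\qquad\|e\|^2\le C\mathcal E(f).
$$

*Proof.* Choose $H$ so that $D_H=\int_0^Hh^2k_0(h)\,dh\ge D/\sqrt{1+\eta}$. By Lemma S3, for large $\tau_0$,
$$
\omega(\tau)k_0(h)\le\sqrt{1+\eta}\;\pi(s)k(s,s+h) \tag{S4}
$$
whenever $\tau\ge\tau_0$, $|s-\tau|\le H$ and $|h|\le H$. For $\tau\ge\tau_0$ define
$$
\tilde f(\tau)=\frac1{D_H}\int_0^Hk_0(h)\int_0^h\!\!\int_0^hf(\tau+v-v')\,dv'\,dv\,dh .
$$
This is the average of $f$ against a bounded probability density on $[\tau-H,\tau+H]$. Differentiating and applying Cauchy–Schwarz,
$$
D_H\tilde f'(\tau)^2\le\int_0^H\frac{k_0(h)}h\int_0^h\{f(\tau+v)-f(\tau+v-h)\}^2\,dv\,dh .
$$
Integrate against $\omega$, substitute $s=\tau+v-h$, and use (S4). By reversibility, the mean square increment of $f$ restricted to upward moves equals $\mathcal E(f)$. Hence
$$
D_H\int_{\tau_0}^\infty\tilde f'^2\omega\le\sqrt{1+\eta}\,\mathcal E(f).
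$$
The first bound follows with $\Phi=\{\tilde f-\tilde f(\tau_0)\}1_{[\tau_0,\infty)}$.

Jensen's inequality and (S4) give $\int_{\tau_0}^\infty(f-\tilde f)^2\pi\le C\mathcal E(f)$. Lemma S1 gives $\int_0^{\tau_0+H}\{f-\nu(f)\}^2\pi\le C\mathcal E(f)$, and hence also $\{\tilde f(\tau_0)-\nu(f)\}^2\le C\mathcal E(f)$. These three estimates bound $e$. ∎

Hardy's inequality states that $\int\Phi^2\tau^{-2}\omega\le(1+b)^{-2}\int\Phi'^2\omega$ for $\Phi$ vanishing near zero. Together with Lemma S4, it yields
$$
\int\{f-\nu(f)\}^2\min(1,\tau^{-2})\,d\pi\le C\mathcal E(f). \tag{S5}
$$

*Proof of Theorem 1 when $\kappa>0$.* For $|f|\le1$ and $R\ge1$, (S5) gives $\operatorname{var}f\le CR^2\mathcal E(f)+CR^{-2b}$. Optimizing over $R$, we obtain $\mathcal E(f)\ge c(\operatorname{var}f)^{1+1/b}$. Taking $f=P^tg$ with $|g|\le1$ gives $\gamma_{2t}-\gamma_{2t+2}\ge c\gamma_{2t}^{1+1/b}$. Hence $\gamma_t\le Ct^{-b}$.

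Conversely, take a nonzero $F$ with $0\le F\le1$ in Lemma S2. By the spectral theorem, for large $R$,
$$
\gamma_t(f_R)\ge\operatorname{var}f_R-t\mathcal E(f_R)\ge cR^{-2b}-CtR^{-2-2b}.
$$
Choosing $R$ to be a large multiple of $\sqrt t$ gives the lower bound, which excludes a spectral gap. ∎

## S4. Exact asymptotics

We use two standard results, for $0<b<1$ and a nonincreasing sequence $q_t\ge0$ (Bingham, Goldie and Teugels, 1987, Section 1.7). Karamata's theorem states that $t^bq_t\to M\in[0,\infty)$ if and only if $(1-s)^{1-b}\sum_t q_ts^t\to M\Gamma(1-b)$ as $s\uparrow1$. The monotone density theorem states that $\sum_{i>t}q_i\sim Mt^{-b}$ implies $q_t\sim bMt^{-1-b}$.

For $\pi(g)=0$ and $\varepsilon>0$, the variational formula for the resolvent is
$$
\mathcal R(\varepsilon):=\sum_{t\ge0}\frac{\gamma_t(g)}{(1+\varepsilon)^{t+1}}
=\sup_f\{2\langle g,f\rangle-\varepsilon\operatorname{var}f-\mathcal E(f)\}. \tag{S6}
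$$
By (S5), (S6) and Cauchy–Schwarz,
$$
\pi(g)=0\ \text{ and }\int g^2\max(1,\tau^2)\,d\pi<\infty\quad\Longrightarrow\quad\sum_t\gamma_t(g)<\infty. \tag{S7}
$$

Define $\|F\|_*^2=\int(F^2+DF'^2)\omega$ and $J(F)=2\int F\omega-\|F\|_*^2$.

**Lemma S5.** *Let $b<1$. The supremum of $J$ over locally absolutely continuous $F$ that vanish near zero and have $\|F\|_*<\infty$ is $A\Gamma(1-b)$. The supremum over $C_c^\infty(0,\infty)$ is the same.*

*Proof.* Let $V\sim\mathrm{Gamma}(1+b,1)$ and $\psi(\tau)=\mathrm Ee^{-\tau^2/(4DV)}$. Differentiating, and then integrating by parts in $V$, gives
$$
\frac{D(\omega\psi')'}{\omega}=\mathrm E\Big[\Big(\frac bV+\frac{\tau^2}{4DV^2}\Big)e^{-\tau^2/(4DV)}\Big]=\psi .
$$
Put $F_*=1-\psi$. At zero, $F_*=O(\tau^2)$ and $F_*'=O(\tau)$. At infinity, $F_*'$ decays faster than any power, while any admissible $F$ grows at most polynomially.

Integration by parts therefore gives $\int(FF_*+DF'F_*')\omega=\int F\omega$, both for admissible $F$ and for $F=F_*$. Hence $J(F)=\|F_*\|_*^2-\|F-F_*\|_*^2$, where
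$$
\|F_*\|_*^2=\int F_*\omega=c_0\Gamma(1-b)\,\mathrm E(4DV)^{-b}=A\Gamma(1-b).
$$
As $0<b<1$, smooth cutoffs of $F_*$ converge to $F_*$ in $\|\cdot\|_*$. ∎

*Proof of Theorem 2, first limit.* Center $g$, so that $g\to\Delta$ as $\tau\to\infty$. Take $R=\varepsilon^{-1/2}$ and $f=\Delta R^2f_R$ in (S6). By Lemma S2, for every $b>0$,
$$
\liminf_{\varepsilon\to0}\varepsilon^{1-b}\mathcal R(\varepsilon)\ge\Delta^2J(F),\qquad F\in C_c^\infty(0,\infty). \tag{S8}
$$

For the upper bound, fix $\eta<1/3$. Apply Lemma S4 with $\tau_0$ so large that $\pi([\tau_0,\infty))\le\eta$, and that $|g|\pi\le(|\Delta|+\eta)\omega$ and $\pi\ge(1-\eta)\omega$ on $[\tau_0,\infty)$. Then
$$
2\langle g,f\rangle\le2(|\Delta|+\eta)\int|\Phi|\omega+\eta\mathcal E(f)+C,
$$
$$
\operatorname{var}f\ge(1-\eta)\operatorname{var}\Phi-\eta^{-1}\|e\|^2\ge(1-\eta)^3\int\Phi^2\omega-C\mathcal E(f).
$$
For small $\varepsilon$, the expression in braces in (S6) is thus at most
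$$
C+2(|\Delta|+\eta)\int|\Phi|\omega-(1-3\eta)\int(\varepsilon\Phi^2+D\Phi'^2)\omega .
$$
Lemma S5, applied to a multiple of $|\Phi(\cdot/\sqrt\varepsilon)|$, bounds this by
$$
C+\frac{(|\Delta|+\eta)^2}{1-3\eta}A\Gamma(1-b)\,\varepsilon^{b-1}.
$$
Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\varepsilon^{1-b}\mathcal R(\varepsilon)\to A\Delta^2\Gamma(1-b)$. Karamata's theorem completes the proof. ∎

*Proof of Corollary 1.* We have $N\operatorname{var}\bar g_N=\gamma_0+2\sum_{1\le t<N}(1-t/N)\gamma_t$. The case $b<1$ follows from the limit just proved, and the case $b>1$ from (S7).

For $b=1$, take $F=\tau^2/(4D)$ on $[2\delta,1]$, cut off smoothly on $[\delta,2\delta]$ and $[1,2]$. Then $J(F)=\{c_0/(2D)\}\log(1/\delta)+O(1)$. By (S8), $\sum_t\gamma_t=\infty$. ∎

*Proof of Theorem 2, second limit.* Choose $\delta\in(0,1)$ such that $K=P-\delta1_B\otimes\nu$ is a nonnegative kernel. Construct the split chain, in which a transition from $B$ is, with probability $\delta$, a regeneration drawn from $\nu$. Let $W$ be the first regeneration time. The standard identities (Nummelin, 1984) are
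$$
\bar W:=\mathrm E_\nu W=\frac1{\delta\pi(B)},\qquad
\pi=\frac1{\bar W}\sum_{i\ge0}\nu K^i,\qquad
\nu P^t=\sum_{i=0}^tq_{t-i}\,\nu K^i .
$$
Here $\nu K^i$ has mass $\Pr_\nu(W>i)$. The renewal sequence is $q_0=1$ and
$$
q_t=\delta\,\nu P^{t-1}(B)=1/\bar W+\delta\gamma_{t-1}(1_B)/\pi(B).
$$
Hence $q_t\ge1/\bar W$, and the first limit gives $q_t-1/\bar W\sim At^{-b}/\bar W$. By the renewal equation,
$$
\sum_t\Pr\nolimits_\nu(W>t)s^t=\frac1{(1-s)\sum_tq_ts^t}=\bar W-\{1+o(1)\}\bar WA\Gamma(1-b)(1-s)^b .
$$
Subtract this from $\bar W$ and divide by $1-s$. The two theorems quoted above then give
$$
\sum_{i>t}\Pr\nolimits_\nu(W>i)\sim\bar WAt^{-b},\qquad\Pr\nolimits_\nu(W>t)\sim\bar WAb\,t^{-1-b}. \tag{S9}
$$

Since $q_t\ge1/\bar W$, we have $\nu P^t\ge\pi-\bar W^{-1}\sum_{i>t}\nu K^i$. Thus $\|\nu P^t-\pi\|_{\rm TV}\le\{A+o(1)\}t^{-b}$. For $E=\{\tau\le R\}$, polarization of the first limit gives $\nu P^t(E)-\pi(E)\sim A\pi(E)t^{-b}$. Letting $R\to\infty$ yields the matching lower bound.

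Finally, $\mathrm E_\tau W$ is integrable under each $\nu K^i$, so it is finite for almost every $\tau$. For such a starting value,
$$
P^t(\tau,\cdot)-\pi=\sum_{i\le t/2}\Pr\nolimits_\tau(W=i)(\nu P^{t-i}-\pi)+O(1/t)
$$
in total variation. Both bounds carry over by dominated convergence. ∎

*Proof of Theorem 3.* By Harris ergodicity, it suffices to treat the stationary chain. The function
$$
g-\pi(g)-\Delta\{1-1_B/\pi(B)\}
$$
has mean zero and is $O(\sigma)$ at $\sigma=0$. By (S7), its partial sums are $O_p(\sqrt N)$.

Let $R_N$ count the regenerations up to time $N$. Then $R_N-\delta\sum_{t<N}1_B(\tau^{(t)})$ is a martingale with bounded increments. Consequently,
$$
N\{\bar g_N-\pi(g)\}=\Delta(N-\bar WR_N)+O_p(\sqrt N).
$$

Put $d_N=N^{1/(1+b)}$, so that $\sqrt N=o(d_N)$. The cycle lengths $W_i$ after the first are independent and identically distributed. By (S9), $(N/\bar W)\Pr_\nu(W>vd_N)\to Ab\,v^{-1-b}$ for $v>0$. The stable limit theorem (Feller, 1971, Chapter XVII) gives $d_N^{-1}\sum_{i\le k}(W_i-\bar W)\to S$ in distribution whenever $k\sim N/\bar W$, where
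$$
\log\mathrm Ee^{-sS}=\int_0^\infty s(1-e^{-sv})Ab\,v^{-1-b}\,dv=A\Gamma(1-b)s^{1+b}.
$$
Now use $\{R_N\ge k\}=\{\sum_{i\le k}W_i\le N\}$ with $k=\lceil(N-vd_N)/\bar W\rceil$ and $v\in\mathbb R$. This shows that $(N-\bar WR_N)/d_N\to S$. ∎

## S5. Block-specific reparametrization

Let $\Pi$ be the posterior of $X=(x,\mu,\sigma,\phi,r)$. The kernel of Algorithm 2 is a product $P=Q_1\cdots Q_5$ of self-adjoint operators on $L^2(\Pi)$ with $0\le Q_i\le I$. This is clear for Gibbs steps, which are projections. For an independence Metropolis–Hastings step with proposal $q$ and importance weight $\rho$, the rejected moves contribute a nonnegative term to the quadratic form, and the accepted moves contribute
$$
\iint\min\{\rho(s),\rho(s')\}f(s)f(s')\,q(ds)\,q(ds')=\int_0^\infty\Big(\int_{\rho>v}f\,dq\Big)^2dv\ge0 .
$$
The kernel $P$ has a component with positive density. It is therefore ergodic and converges in total variation from almost every point.

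In this section, $\mathcal E(f)=\sum_i\langle f,(I-Q_i)f\rangle$. Since $Q_i^2\le Q_i$, we have $\langle v,(I-Q_i)v\rangle\le\|v\|^2-\|Q_iv\|^2$. Writing $I-P=\sum_i(I-Q_i)Q_{i+1}\cdots Q_5$ and applying Cauchy–Schwarz gives, for real $f$ and complex $v$,
$$
|\langle f,(I-P)v\rangle|\le\mathcal E(f)^{1/2}(\|v\|^2-\|Pv\|^2)^{1/2}. \tag{S10}
$$
This telescoping argument is familiar for products of projections; see, for example, O'Donnell and Venkateswaran (2022).

**Lemma S6.** *Let the chain be stationary, let $g\in L^2(\Pi)$ have mean zero, and let $|f|\le1$.*

*(a) If $|g|\le M$ on $E=\{f\ne0\}$, then*
$$
\|f\|(\operatorname{var}\bar g_N)^{1/2}\ge|\Pi(gf^2)|-3M\|f\|^{3/2}\{N\mathcal E(f)\}^{1/4}.
$$
*(b) If $\sqrt N\bar g_N$ is tight, then $\Pi(gf)^2\le C\mathcal E(f)$, with $C$ independent of $f$.*

*Proof.* (a) Let $v_t=(1_EP)^tf$ and $v_t^*=(1_EP^*)^tf$. Then $\langle f,v_t-v_{t+1}\rangle=\langle f,(I-P)v_t\rangle$ and $\|v_{t+1}\|\le\|Pv_t\|$. Summing (S10) gives, for $t\le N$,
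$$
\|v_t-f\|^2\le2\langle f,f-v_t\rangle\le2\|f\|\{N\mathcal E(f)\}^{1/2}.
$$
The same bound holds for $v_t^*$.

Let $Y=f(X_0)f(X_N)1\{X_0,\dots,X_N\in E\}$, so that $\mathrm EY^2\le\|f\|^2$. By the Markov property, $\mathrm E\{Yg(X_t)\}=\langle v_t^*,gv_{N-t}\rangle$. This differs from $\Pi(gf^2)$ by at most $2\sqrt2M\|f\|^{3/2}\{N\mathcal E(f)\}^{1/4}$. Average over $t$ and apply Cauchy–Schwarz.

(b) Let $S_t=\sum_{s=1}^tg(X_s)$. By tightness, there is $\delta>0$ such that, with $\lambda=\delta/\sqrt N$, we have $\mathrm E\cos(\lambda S_t)\ge1/2$ for all $t\le N$.

Put $v_0=1$ and $v_{t+1}=e^{\mathrm i\lambda g}Pv_t$, so that $Pv_t(X_0)=\mathrm E(e^{\mathrm i\lambda S_t}|X_0)$. We have
$$
v_{t+1}-v_t=(e^{\mathrm i\lambda g}-1)Pv_t-(I-P)v_t .
$$
Multiply by $f$, integrate and sum over $t<N$. Since $\|v_{t+1}\|=\|Pv_t\|$ and $N\lambda^2=\delta^2$, (S10) and a Taylor expansion give
$$
\lambda\Big|\sum_{t<N}\mathrm E\{(gf)(X_0)e^{\mathrm i\lambda S_t}\}\Big|\le\{N\mathcal E(f)\}^{1/2}+O(1).
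$$
For fixed $j$, replacing $X_0$ by $X_j$ changes each expectation by $O(j\lambda)$. This follows from stationarity and $\|S_{t+j}-S_j-S_t\|\le2j\|g\|$. Averaging over $j$ and using the ergodic theorem, each expectation equals $\Pi(gf)\mathrm Ee^{\mathrm i\lambda S_t}+o(1)$, uniformly in $t$. Dividing by $\sqrt N$ gives $\delta|\Pi(gf)|/2\le\mathcal E(f)^{1/2}$. ∎

*Proof of Theorem 4.* Center $g$. Choose nonzero smooth functions $F$ and $\chi$ with values in $[0,1]$. Let $F$ have compact support in $(0,\infty)$. Let $\chi$ be supported on a compact interval that excludes zero and on which $\Delta(\mu)$ does not vanish. Set
$$
f=F\{1/(R\sigma)\}\chi(\mu).
$$
The likelihood $p(y|x)$, summed over $r$, satisfies (A1). By dominated convergence, as $R\to\infty$,
$$
\|f\|^2\asymp|\Pi(gf)|\asymp|\Pi(gf^2)|\asymp R^{-2b}. \tag{S11}
$$

We claim that $\mathcal E(f)=O(R^{-2-2b})$. Steps 1, 4 and 5 leave $f$ unchanged. For the other two steps, note that $\langle f,(I-Q_i)f\rangle\le\|f-\hat f\|^2$ whenever step $i$ leaves $\hat f$ unchanged. The posterior is at most a constant times the prior. Under the prior,
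$$
\mathrm E\{(x_i-\mu)^2\mid\mu,\sigma\}=\sigma^2\,\mathrm E(1-\phi^2)^{-1}\le C\sigma^2, \tag{S12}
$$
because $b_\phi,B_\phi>1$.

For step 2, choose $i$ with $\bar w_{1i}\ne0$ and put $U=(x_i-\mu)/\bar w_{1i}$. The step preserves $\mu+U$, so we may take $\hat f=F\{1/(R\sigma)\}\chi(\mu+U)$. Then $|f-\hat f|\le C|U|1\{\sigma\le C/R\}$, and (S12) gives $\|f-\hat f\|^2=O(R^{-2-2b})$.

For step 3, choose $i$ with $\bar w_{2i}\ne0$ and put $v=(x_i-\mu)/(\mu\bar w_{2i})$. The step preserves $\sigma^{-a_2}(1+v)$. Write $F(\tau)=G(\tau^{a_2})$ and take
$$
\hat f=G\{(R\sigma)^{-a_2}(1+v)\}\chi(\mu).
$$
On the support of $\chi$, any power of $1+|v|$ times the likelihood is bounded. Applying (S2) with $a_2q>2+2b$, together with (S12), gives
$$
\|f-\hat f\|^2\le C\int_0^1\sigma^{1+2b}\min\{1,(R\sigma)^{-a_2q}\}\,d\sigma+CR^{-a_2q}=O(R^{-2-2b}).
$$
This proves the claim.

The function $g$ is bounded on $\{f\neq0\}$, uniformly in $R\ge1$. Take $R$ to be a large multiple of $\sqrt N$ in Lemma S6(a). By (S11), $\operatorname{var}\bar g_N\ge cN^{-b}$, which is part 1.

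Next, $\Pi(gf)^2/\mathcal E(f)\ge cR^{2-2b}\to\infty$. By Lemma S6(b), tightness fails in stationarity. Tightness from a point at which the chain converges in total variation would imply tightness in stationarity, so part 2 follows.

Finally, bounded functions of a geometrically ergodic chain satisfy the central limit theorem (Jones, 2004). Part 2 with $g=\min(\sigma,1)$ therefore excludes geometric ergodicity. ∎

## S6. Proof of Theorem 5

In the coordinates of Section S1, scheme (4) is $\alpha=(\bar\sigma z+d)/\bar\sigma^a$. Hence
$$
|\alpha|\le\sigma_0^{-a}(|u|+\sigma_0|z|+|d|),
$$
which is tight uniformly in $\sigma$ by Lemma S1.

The joint density is $p(\sigma)\bar\sigma^{n(a-1)}\varphi_n(z)L(\sigma z)$, where $z=(\bar\sigma^a\alpha-d)/\bar\sigma$. It is continuous, positive and at most $Cp(\sigma)$. The conditional density of $\sigma$ is therefore bounded away from zero on $[1,2]$, uniformly over $\alpha$ in any compact set. This gives Doeblin's condition and uniform ergodicity.

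The joint densities under (1) and (4) agree for $\sigma\ge\sigma_0$. Their augmented information at $\sigma_*>\sigma_0$, and hence their EM rates, are therefore equal.

The two schemes also share the law of $\alpha$ given any $\sigma\ge\sigma_0$, and the law of $\sigma$ given $\alpha$ and the event $\sigma\ge\sigma_0$. Start both chains at the same draw from $\pi$. They can then be coupled to agree until one of them falls below $\sigma_0$. By stationarity and a union bound, this happens by time $N$ with probability at most $(2N+1)\pi(\sigma<\sigma_0)$. ∎
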